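\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FF}{\mathcal{F}^{p\times(p-1)}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{approx}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assume}{Assumption}
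\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Fast Rates for Covariate-dependent Graphical Models\\ via a Union Bound for Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariate-dependent graphical model lets the weight of each edge vary with an observed covariate. Lin, Zhang and Michailidis bounded the excess risk of its empirical risk minimizer using local Rademacher complexities, chaining and Haussler's packing bound. We prove their theorem from first principles. The main step is a symmetrization of products in which both averaging operations are exact, so that Markov's inequality is the only tail bound needed. The proof gives explicit constants, and its generalization error is linear in the number of nodes instead of quadratic. Two points in the printed statement must be read in the form that the original proof uses, and we show by example that the statement fails otherwise.
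\end{abstract}

\section{Introduction}

The edges of a graphical model record which coordinates of a random vector $\bx=(x_1,\dots,x_p)$ interact directly. They can be estimated by regressing each coordinate on the rest \citep{mb}. When the interactions change with a covariate $\bz$, the regression coefficients become functions:
\begin{equation}\label{eq:model}
x_j=\sum\nolimits_{k\ne j}\beta^*_{jk}(\bz)\,x_k+\varepsilon_j,\qquad j=1,\dots,p.
\end{equation}
\citet{lzm} fit these functions by empirical risk minimization (ERM) over a class $\F$, such as a class of neural networks. Their Theorem~1, from which their other guarantees are derived, concerns an $L$-Lipschitz, $\alpha$-strongly convex loss. It states that with probability at least $1-\delta$ over $n$ samples,
\begin{equation}\label{eq:source}
\Risk(\hb)-\Risk(\bb^*)\ \lesssim\ L\,\Eapp(\F)+\frac{L^2d_P(\F)}{\alpha n}\,p^2\log(nLp)\log\frac1\delta .
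\end{equation}
Here $\Risk$ is the risk, $d_P$ is the pseudo-dimension, and $\Eapp$ measures how well $\F$ approximates $\bb^*$.

For a finite class, a bound of this type follows from Chernoff's method and a union bound. We show that the same computation works for classes of finite pseudo-dimension once the union bound is replaced by one short lemma.

\subsection{Related Work}

We know of no later proof written specifically for \eqref{eq:source}, so we compare with the general methods for bounds of its type.

\paragraph{Localization.} The original proof invokes Theorem~3.3 of \citet{bbm}, which rests on Talagrand's concentration inequality. It then bounds the fixed point of a sub-root function, using star hulls, Dudley's integral and Haussler's bound. \citet{mehta} gives a much shorter argument for classes with a finite net in the supremum norm. Finite pseudo-dimension does not provide such a net, as the indicators of half-lines show.

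\paragraph{Direct symmetrization.} Other proofs use the ghost sample of \citet{vc} and symmetrize a sum. Averaging over the random signs then produces an \emph{empirical} second moment, whereas the curvature of the risk controls the \emph{population} one. \citet{lbw} connect the two by a second uniform deviation bound; see also \citet[Theorem~11.4]{gkkw}. Offset methods cancel the empirical moment against a negative quadratic term, typically supplied by a convex class or by the star estimator \citep{lrs,vij,krv}. Exponential inequalities on a double sample are developed by \citet{catoni} and \citet{gsz}.

The closest recent argument we know is Lemma~21 of \citet{lhj}, a uniform Bernstein inequality with the population second moment. It takes a uniform $L_2$ entropy bound as input, and combines an elementary two-variable inequality with a ghost sample, Jensen's inequality and Cauchy--Schwarz. Our intermediate bound \eqref{eq:bernstein} is of the same kind. Its proof needs no comparison inequality, because the average over signs is computed exactly and no empirical second moment arises. It also needs no entropy theorem.

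\paragraph{Borrowed ideas.} Products of factors $1+u(\by)-u(\ty)$ are the wealth processes in the two-sample tests of \citet{sr}. That one plus an odd function improves on the usual exponential bound for symmetric variables is explained in \citet[Section~5.4]{rgvs}. Dividing an exponential by its mean is the standard device of information-theoretic risk bounds \citep{zhang}. Discretizing a double sample at scale $1/n$ appears in \citet{mp}. Our Lemma~\ref{lem:count} adapts the classical quantization argument \citep[Chapter~12]{ab}, and includes the proof by \citet{pajor} of the lemma of \citet{sauer}. Step~1 of our main proof is the usual derivation of the Bernstein condition, which \citet{lzm} also use.

\subsection{Our Contributions}

\begin{itemize}[topsep=0pt,itemsep=0pt]
\item We give a complete proof of the excess risk bound that quotes no result from empirical process theory (Appendices~\ref{app:lemmas} and~\ref{app:main}). The ingredient we have not seen elsewhere is Lemma~\ref{lem:product}, a union bound for products of mean-one functions.
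\item The proof replaces $p^2d_P(\F)\log(nLp)\log(1/\delta)$ by $p\,d_P(\F)\log n+\log(1/\delta)$. It needs no separate bound on the data or on the members of $\F$.
\item We identify two places where the printed statement differs from what the original proof uses, and give a counterexample for each (Remark~\ref{rem:reading} and Appendix~\ref{app:examples}).
\end{itemize}

\section{Covariate-Dependent Graphical Model Estimation}

Let $p\ge2$, let $\by=(\bx,\bz)$ take values in $\Y\subseteq\R^p\times\Z$, and let $\by^1,\dots,\by^n$ be independent copies of $\by$. A candidate model $\bb=(\beta_{jk})_{j\ne k}\in\FF$ has all its entries in a class $\F$ of real functions on $\Z$. Write $\bb_j$ for its $j$th row and $\bx_{-j}$ for $\bx$ with $x_j$ removed. The candidate and the target $\bb^*$ predict $x_j$ by
\[
a_j=\langle\bb_j(\bz),\bx_{-j}\rangle,\qquad a_j^*=\langle\bb^*_j(\bz),\bx_{-j}\rangle,
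\]
which we regard as functions of $\by$. For a loss $\ell$, the risk and the empirical risk are
\[
\Risk(\bb)=\frac1p\sum_{j=1}^p\E\,\ell(a_j;x_j),\qquad
\Risk_n(\bb)=\frac1p\sum_{j=1}^p\E_n\,\ell(a_j;x_j),
\]
where $\E_nh=\frac1n\sum_ih(\by^i)$. The estimator $\hb$ is any minimizer of $\Risk_n$ over $\FF$. The class need not be convex and need not contain $\bb^*$.

\section{Theoretical Results}

\subsection{Preliminaries and A Road Map}

\paragraph{Definitions.} Put $\Delta(\bb)=\Risk(\bb)-\Risk(\bb^*)$ and $\Delta_n(\bb)=\Risk_n(\bb)-\Risk_n(\bb^*)$. We measure the approximation error on the predictions:
\[
\Err(\F)=\inf_{\bb\in\FF}\ \frac1p\sum_{j=1}^p\E|a_j-a_j^*|.
\]
A family $\Sc$ of sets \emph{shatters} a finite set $A$ if every subset of $A$ equals $S\cap A$ for some $S\in\Sc$. The pseudo-dimension $d_P(\F)$ is the largest size of a subset of $\Z\times\R$ shattered by the sets $\{(\bz,t):f(\bz)>t\}$, $f\in\F$. The symbol $\lesssim$ hides a universal constant unless stated otherwise. As usual, risks are taken to be finite, and functions and suprema to be measurable.

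\paragraph{Assumptions.} There are three, numbered as in \citet{lzm}.

\begin{assume}[Loss]\label{as:loss}
All predictions $a_j$ and $a_j^*$ lie in an interval $I$. For $a,a'\in I$ and every value $b$ of a node,
\[
|\ell(a;b)-\ell(a';b)|\le L|a-a'|,\qquad
\ell(a;b)-\ell(a';b)\ge\ell'(a';b)(a-a')+\tfrac\alpha2(a-a')^2,
\]
where $L,\alpha>0$ and $\ell'$ is the derivative in the first argument.
\end{assume}

\begin{assume}[Optimality of $\bb^*$]\label{as:opt}
For every $\bb\in\FF$, $\ \sum_j\E\big[\ell'(a_j^*;x_j)(a_j-a_j^*)\big]\ge0$.
\end{assume}

\begin{assume}[Capacity]\label{as:dim}
$d:=d_P(\F)<\infty$.
\end{assume}

The interval $I$ is implicit in the original, since no function is both Lipschitz and strongly convex on all of $\R$. For the squared loss, Assumption~\ref{as:opt} holds whenever $\E[\varepsilon_j\bx_{-j}\mid\bz]=0$ in \eqref{eq:model}.

\begin{remark}[Relation to the printed statement]\label{rem:reading}
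In two places we follow the proofs of \citet{lzm} rather than their wording.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item Their Assumption~2 is printed as $\sum_j\E\,\ell'(a_j^*;x_j)=0$, without the factor $a_j-a_j^*$. Their proofs use our Assumption~\ref{as:opt}, with equality; see their Appendix~A.4.
\item They define $\Eapp(\F)=\max_{j\ne k}\|\beta^{\rm opt}_{jk}-\beta^*_{jk}\|_\infty$, where $\beta^{\rm opt}_{jk}$ is a best uniform approximation from $\F$. Their Appendix~A.3 then uses $|\langle\bb^{\rm opt}_j-\bb_j^*,\bx_{-j}\rangle|\le\Eapp(\F)$. Whenever this step is valid, $\Err(\F)\le\Eapp(\F)$. This is the case if $\|\bx\|_1\le1$, or if $\bx\in[-1,1]^p$ and the error of a row is measured in the $\ell_1$ norm. In general, H\"older's inequality gives
\[
\Err(\F)\le\kappa\,\Eapp(\F),\qquad \kappa:=\sup\nolimits_{\by\in\Y}\max\nolimits_j\|\bx_{-j}\|_1,
\]
and $\kappa\le p-1$ for $\bx\in[-1,1]^p$.
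\end{enumerate}
Appendix~\ref{app:examples} shows that \eqref{eq:source} is false if either point is taken as printed.
\end{remark}

The plan of the proof is as follows. Chernoff's method for a function $g$ amounts to the identity $\E\prod_iu(\by^i)=1$ for $u=e^{\lambda g}/\E e^{\lambda g}$. For $N$ such functions, the expected maximum of the products is at most $N$. Lemma~\ref{lem:product} gives the bound $eN$ for an infinite family, provided that it has at most $N$ distinguishable members on any $2n$ points. Lemma~\ref{lem:count} counts these members. The rest is the computation one would do for a finite class.

\subsection{Main Results}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:loss}--\ref{as:dim} hold, let $\delta\in(0,1)$, and set
\[
N=2pn\,(2n^2)^{(p-1)d},\qquad r=\frac{10L^2}{\alpha n}\log\frac{eN}{\delta}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
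|\Delta(\bb)-\Delta_n(\bb)|\le\tfrac15\Delta(\bb)+r\qquad\text{for all }\bb\in\FF,
\end{equation}
and on this event
\begin{equation}\label{eq:oracle}
\Delta(\hb)\ \le\ \tfrac32\inf_{\bb\in\FF}\Delta(\bb)+\tfrac52r\ \le\ \tfrac32L\,\Err(\F)+\tfrac52r .
\end{equation}
In particular, for $n\ge2$,
\begin{equation}\label{eq:rate}
\Risk(\hb)-\Risk(\bb^*)\ \lesssim\ \underbrace{L\,\Err(\F)}_{\text{approximation error}}+\underbrace{\frac{L^2}{\alpha n}\Big(p\,d\log n+\log\frac1\delta\Big)}_{\text{generalization error}} .
\end{equation}
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} holds for all $L$ and $\delta$. The product form in \eqref{eq:source} presumes that its logarithms do not degenerate, say $n\ge2$, $L\ge n^{-1/2}$ and $\delta\le\frac12$. In that range \eqref{eq:rate} implies \eqref{eq:source}, read as in Remark~\ref{rem:reading}, with a factor $p$ to spare. (If $d=0$, then $\F$ is a single function and no generalization term is needed.) For fixed $L,\alpha,d,\delta$, the generalization error vanishes as soon as $p=o(n/\log n)$, without any sparsity assumption.
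\end{remark}

Strong convexity turns the risk bound into a bound on the coefficients. From here on, $\bx\in[-1,1]^p$ and $\bz\in[-1,1]^q$.

\begin{cor}[Consistency]\label{cor:coef}
Let $A_j(\bz)=\E[\bx_{-j}\bx_{-j}^\top\mid\bz]$ and $\|v\|_A^2=\langle v,Av\rangle$. On the event of Theorem~\ref{thm:main},
\[
\frac1p\sum_{j=1}^p\E_{\bz}\|\hb_j(\bz)-\bb_j^*(\bz)\|^2_{A_j(\bz)}\le\frac2\alpha\Delta(\hb)\le\frac{3L\,\Err(\F)+5r}{\alpha}.
\]
\end{cor}

The rate for neural networks follows, as in \citet{lzm}, by inserting known bounds on $\Err(\F)$ and $d$.

\begin{assume}[Smoothness]\label{as:smooth}
Let $m=t+s$ with $t\in\mathbb{N}_0$ and $s\in(0,1]$. The partial derivatives of order $t$ of each $\beta^*_{jk}:\R^q\to\R$ are $s$-H\"older with constant $C$. Those of orders $0,\dots,t$ are bounded by $C$ on $[-1,1]^q$.
\end{assume}

\begin{thm}\label{thm:net}
Let $\xi\in[1/n,1/2]$ satisfy
\[
\xi\ge\bigg(\frac{L\,(p\log^2n+\log(1/\delta))}{\alpha n}\bigg)^{m/(m+q)} .
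\]
Let $\F$ consist of the fully connected ReLU networks with $\lceil c_1\xi^{-q/2m}\rceil$ hidden layers of width $c_2$, with outputs clipped to a closed interval containing the values of all $\beta^*_{jk}$ on $[-1,1]^q$. Under Assumptions~\ref{as:loss}, \ref{as:opt} and~\ref{as:smooth}, with probability at least $1-\delta$,
\[
\Risk(\hb)-\Risk(\bb^*)\lesssim(1+\kappa)L\xi .
\]
The constants $c_1,c_2$ and the implied constant depend only on $(m,q,C)$.
\end{thm}

\begin{remark}
Suppose also that $\ell'(\cdot\,;b)$ is $L'$-Lipschitz and that Assumption~\ref{as:opt} holds with equality. Then $\Delta(\bb)\le\frac{L'}{2p}\sum_j\E(a_j-a_j^*)^2$, so the infimum in \eqref{eq:oracle} is at most $L'\kappa^2\xi^2/2$ for these networks. Taking $\xi$ of order $n^{-m/(2m+q)}$ gives the rate $n^{-2m/(2m+q)}$ up to logarithms, as in Theorem~3 of \citet{lzm}.
\end{remark}

\paragraph{Edge-wise recovery.} Suppose that each $|\beta^*_{jk}(\bz)|$ is either at most $b_0$ (a weak edge) or at least $b_1>b_0$ (a strong edge). Declare an edge strong when $|\widehat\beta_{jk}(\bz)|\ge\eta b_0+(1-\eta)b_1$, where $\eta\in(0,1)$.

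\begin{cor}\label{cor:edge}
Let Assumptions~\ref{as:loss} and~\ref{as:opt} hold, and let all eigenvalues of all $A_j(\bz)$ be at least $\gamma>0$. The number $M(\bz)$ of misclassified pairs $(j,k)$ satisfies
\[
\E_{\bz}M(\bz)\le\frac{2p\,\Delta(\hb)}{\alpha\gamma\min\{\eta,1-\eta\}^2(b_1-b_0)^2}.
\]
\end{cor}

Either theorem can be inserted on the right. The factor $p$ appears because $M$ is a sum over nodes, whereas $\Delta$ is an average.

\section{Discussion}

The simplification comes from the order of two operations. If one symmetrizes a sum and then exponentiates, a quadratic remainder has to be controlled. If one exponentiates and normalizes first, and then symmetrizes each factor, the result is affine in every sign and its average is known exactly. The saving in $p$ has a separate source: the loss at one node involves only $p-1$ coefficient functions, so the nodes can be counted one at a time.

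The argument works at the single scale $1/n$. This suits classes of finite pseudo-dimension, at the price of the factor $\log n$ already present in \eqref{eq:source}. It does not replace chaining for classes whose entropy grows polynomially, and it does not give the data-dependent bounds that local Rademacher complexities provide.

\begin{thebibliography}{99}\small
\bibitem[Anthony and Bartlett(1999)]{ab} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Bartlett et~al.(2005)]{bbm} P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4):1497--1537, 2005.
\bibitem[Bartlett et~al.(2019)]{bhlm} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.
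\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem[Gr\"unwald et~al.(2021)]{gsz} P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. In \emph{COLT}, 2021.
\bibitem[Gy\"orfi et~al.(2002)]{gkkw} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Kanade et~al.(2022)]{krv} V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
\bibitem[Kohler and Langer(2021)]{kl} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics}, 49(4):2231--2249, 2021.
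\bibitem[Lee et~al.(1996)]{lbw} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42(6):2118--2132, 1996.
\bibitem[Li et~al.(2026)]{lhj} Y.~Li, H.~Han, and K.-S. Jun. Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.
\bibitem[Liang et~al.(2015)]{lrs} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Lin et~al.(2025)]{lzm} J.~Lin, Y.~Zhang, and G.~Michailidis. Covariate-dependent graphical model estimation via neural networks with statistical guarantees. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2504.16356.
\bibitem[Maurer and Pontil(2009)]{mp} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{COLT}, 2009.
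\bibitem[Mehta(2017)]{mehta} N.~A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{AISTATS}, 2017.
\bibitem[Meinshausen and B\"uhlmann(2006)]{mb} N.~Meinshausen and P.~B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics}, 34(3):1436--1462, 2006.
\bibitem[Pajor(1985)]{pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem[Ramdas et~al.(2022)]{rgvs} A.~Ramdas, P.~Gr\"unwald, V.~Vovk, and G.~Shafer. Game-theoretic statistics and safe anytime-valid inference. arXiv:2210.01948, 2022.
\bibitem[Sauer(1972)]{sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.
\bibitem[Shekhar and Ramdas(2021)]{sr} S.~Shekhar and A.~Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.
\bibitem[Vapnik and Chervonenkis(1971)]{vc} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.
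\bibitem[Vijaykumar(2021)]{vij} S.~Vijaykumar. Localization, convexity, and star aggregation. In \emph{NeurIPS}, 2021.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.
\end{thebibliography}

\appendix
\section{Technical Appendix}

\subsection{Two Lemmas}\label{app:lemmas}

\begin{lemma}[Union bound for products]\label{lem:product}
Let $\U$ be a family of functions $u:\Y\to[\frac12,\frac32]$ with $\E u=1$. Suppose that, given any $2n$ points of $\Y$, one can split $\U$ into at most $N$ cells so that members of the same cell differ by at most $1/n$ at each of the points. Then
\[
\E\sup_{u\in\U}\prod_{i=1}^nu(\by^i)\le eN .
\]
\end{lemma}

\begin{proof}
Let $\ty^1,\dots,\ty^n$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Since $\E u=1$, the product $\prod_iu(\by^i)$ is the mean of $\prod_i\big(1+u(\by^i)-u(\ty^i)\big)$ over the copy. Swapping $\by^i$ with $\ty^i$ does not change the joint law. Hence
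\[
\E\sup_u\prod_iu(\by^i)\le\E\sup_u\prod_i\big(1+u(\by^i)-u(\ty^i)\big)=\E\sup_u\prod_i\Big(1+\sigma_i\big[u(\by^i)-u(\ty^i)\big]\Big).
\]
Now fix the $2n$ points and their cells. If $v$ is the pointwise supremum of a cell, each member $u$ of that cell satisfies $v-\frac1n\le u\le v$ at these points. Therefore
\[
0\le1+\sigma_i\big[u(\by^i)-u(\ty^i)\big]\le1+\tfrac1n+\sigma_i\big[v(\by^i)-v(\ty^i)\big].
\]
The product of the right-hand sides has mean $(1+\frac1n)^n\le e$ over the signs. Summing over the cells finishes the proof.
\end{proof}

\begin{lemma}[Counting cells]\label{lem:count}
Suppose that $d_P(\F)=d$ and that all predictions lie in an interval $I$ of finite length $|I|$. Fix $j$ and $2n$ points of $\Y$. The rows $\bb_j\in\F^{p-1}$ can be split into at most $(2n^2)^{(p-1)d}$ cells so that, within a cell, the predictions $a_j$ differ by at most $|I|/n$ at each of the points.
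\end{lemma}

\begin{proof}
Discard the points with $\bx_{-j}=0$, where all predictions vanish. At each remaining point, let $w=\sup_ff(\bz)-\inf_ff(\bz)$. Given $f,f'\in\F$, form a row with entry $f$ where $x_k\ge0$ and $f'$ elsewhere, and a second row with the roles reversed. Their predictions differ by $(f(\bz)-f'(\bz))\|\bx_{-j}\|_1$. Thus $w\|\bx_{-j}\|_1\le|I|$.

Cut $[\inf_ff(\bz),\sup_ff(\bz)]$ into $n$ equal pieces by $n-1$ thresholds $t$. Let $T$ be the set of pairs $(\bz,t)$ obtained from all the points, so that $|T|<2n^2$. Put $S_f=\{(\bz,t)\in T:f(\bz)>t\}$. Functions with the same $S_f$ differ by at most $w/n$ at each point. Place two rows in one cell when their corresponding entries have the same sets $S_f$. Their predictions then differ by at most $w\|\bx_{-j}\|_1/n\le|I|/n$. It remains to show that there are at most $(2n^2)^d$ sets $S_f$.

Every nonempty family $\Sc$ of subsets of $T$ shatters at least $|\Sc|$ sets. Indeed, a family with one member shatters $\emptyset$. A larger family splits into two nonempty parts according to whether its members contain a suitable element $\tau$. A set shattered by either part omits $\tau$ and is shattered by $\Sc$. If $A$ is shattered by both parts, then $\Sc$ also shatters $A\cup\{\tau\}$. The claim follows by induction on $|\Sc|$. The family $\{S_f\}$ shatters only sets of size at most $d$, and $T$ has at most $(|T|+1)^d\le(2n^2)^d$ of these.
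\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Set $B=2L^2/\alpha$. For each node $j$ and row $\bb_j$, define
\[
g_j=\frac{\ell(a_j;x_j)-\ell(a_j^*;x_j)}{B},\qquad\text{so that}\qquad
\Delta(\bb)=\frac Bp\sum_j\E g_j,\quad\Delta_n(\bb)=\frac Bp\sum_j\E_ng_j .
\]

\emph{Step 1: curvature.} For $a,a'$ in the interior of $I$, add the strong convexity inequalities for $(a,a')$ and $(a',a)$. This gives $\alpha(a-a')^2\le(\ell'(a;b)-\ell'(a';b))(a-a')\le2L|a-a'|$. Hence $L|I|\le B$, and so $|g_j|\le1$. Moreover,
\begin{equation}\label{eq:curv}
\frac Bp\sum_j\E g_j^2\ \le\ \frac{\alpha}{2p}\sum_j\E(a_j-a_j^*)^2\ \le\ \Delta(\bb).
\end{equation}
The first inequality is the Lipschitz bound. The second is strong convexity together with Assumption~\ref{as:opt}.

\emph{Step 2: the family $\U$.} Let $\U$ consist of the functions
\[
u=e^{\lambda g_j-c},\qquad c=\log\E e^{\lambda g_j},
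\]
for all nodes $j$, all rows $\bb_j$ and $\lambda=\pm\frac15$. Then $\E u=1$ and $|c|\le\frac15$, so $u$ takes values in $[e^{-2/5},e^{2/5}]\subset[\frac12,\frac32]$.

Given $2n$ points, classify $u$ by $j$, by $\lambda$, by the cell of $\bb_j$ in Lemma~\ref{lem:count}, and by which of $n$ equal subintervals of $[-\frac15,\frac15]$ contains $c$. This makes at most $N$ cells. Within a cell, $g_j$ varies by at most $L|I|/(nB)\le\frac1n$ at each point, and $c$ varies by at most $\frac2{5n}$. Thus $u$ varies by at most $\frac32\big(\frac1{5n}+\frac2{5n}\big)<\frac1n$, and Lemma~\ref{lem:product} applies.

\emph{Step 3: Markov's inequality.} With probability at least $1-\delta$, every $u\in\U$ satisfies $\prod_iu(\by^i)\le eN/\delta$. Equivalently,
\[
\lambda\,\E_ng_j\le c+\frac1n\log\frac{eN}\delta .
\]
Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $c\le\E e^{\lambda g_j}-1\le\lambda\,\E g_j+\lambda^2\,\E g_j^2$. The two values of $\lambda$ therefore give
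\begin{equation}\label{eq:bernstein}
|\E_ng_j-\E g_j|\le\frac15\E g_j^2+\frac5n\log\frac{eN}\delta\qquad\text{for all $j$ and all $\bb_j$.}
\end{equation}
Multiply by $B/p$, sum over $j$ and use \eqref{eq:curv}. This proves \eqref{eq:uniform}.

On this event, for every $\bb\in\FF$,
\[
\tfrac45\Delta(\hb)\le\Delta_n(\hb)+r\le\Delta_n(\bb)+r\le\tfrac65\Delta(\bb)+2r .
\]
The Lipschitz bound gives $\inf_{\bb}\Delta(\bb)\le L\,\Err(\F)$, and \eqref{eq:oracle} follows. For $d\ge1$ and $n\ge2$ we have $\log(eN)\lesssim pd\log n$, which yields \eqref{eq:rate}. For $d=0$ there is only one candidate, so $\Delta(\hb)\le L\,\Err(\F)$.
\end{proof}

\begin{remark}
For the squared loss, \citet[Appendix~A.2]{lzm} keep the predictions in $I=[-1,1]$ by norm constraints, and the constrained class need not be a product. The proof covers any such subclass of $\FF$ when $\F$ is $[-1,1]$-valued and $\bx\in[-1,1]^p$. In Lemma~\ref{lem:count}, cut $[-1,1]$ into $np$ equal pieces. Then $2n^2$ becomes $2n^2p$, and all infima run over the subclass.
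\end{remark}

\subsection{Proofs of the Corollaries and of Theorem~\ref{thm:net}}

\begin{proof}[Proof of Corollary~\ref{cor:coef}]
Conditioning on $\bz$ gives $\E(a_j-a_j^*)^2=\E_{\bz}\|\bb_j(\bz)-\bb_j^*(\bz)\|^2_{A_j(\bz)}$. Apply \eqref{eq:curv} at $\hb$, and then \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
We use the same two published results as \citet{lzm}. The first is Theorem~2(b) of \citet{kl}, with their parameter $M$ of order $\xi^{-1/2m}$. It provides $c_1,c_2$, depending only on $(m,q,C)$, such that each function in Assumption~\ref{as:smooth} is uniformly within $\xi$ on $[-1,1]^q$ of a fully connected ReLU network with $H=\lceil c_1\xi^{-q/2m}\rceil$ hidden layers of width $c_2$. The second is that a ReLU architecture with $H$ hidden layers and $W$ parameters has pseudo-dimension $O(WH\log W)$ \citep{bhlm}.

Clipping does not increase the approximation error. It does not increase the pseudo-dimension either, because each comparison $f(\bz)>t$ is left unchanged or becomes independent of $f$. Since $W\lesssim H$, we get $\Err(\F)\le\kappa\xi$ and $d\lesssim\xi^{-q/m}\log(1/\xi)\le\xi^{-q/m}\log n$. By \eqref{eq:rate} and the condition on $\xi$,
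\[
\Delta(\hb)\lesssim L\kappa\xi+L\,\xi^{-q/m}\,\frac{L\,(p\log^2n+\log(1/\delta))}{\alpha n}\le(1+\kappa)L\xi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
A misclassified pair has $|\widehat\beta_{jk}(\bz)-\beta^*_{jk}(\bz)|\ge\min\{\eta,1-\eta\}(b_1-b_0)$. On the other hand, \eqref{eq:curv} and the eigenvalue bound give $\gamma\sum_{j\ne k}\E_{\bz}(\widehat\beta_{jk}(\bz)-\beta^*_{jk}(\bz))^2\le2p\,\Delta(\hb)/\alpha$. Combining the two proves the claim.
\end{proof}

\subsection{Why the Readings in Remark~\ref{rem:reading} Are Needed}\label{app:examples}

Both examples use constant coefficient functions and the loss $\ell(a;b)=(a-b)^2/4$ on $[-1,1]^2$. This loss takes values in $[0,1]$, with $L=1$ and $\alpha=\frac12$. Let $s$ be a uniform random sign, and take $\delta=0.1$.

\paragraph{The optimality condition.} Let $p=2$ and $\bx=(s,s\omega)$, where $\omega$ is an independent sign with mean $n^{-1/2}$. Take $\F=\{-1,1\}$ and $\beta^*_{12}=\beta^*_{21}=1$. Then $d=1$, the approximation error is zero, and the errors in \eqref{eq:model} have mean zero. Also $\sum_j\ell'(a_j^*;x_j)=0$ identically, so the printed condition holds.

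At either node, a coefficient has loss $0$ if it equals $\omega$ and loss $1$ otherwise. When $\sum_i\omega^i<0$, ERM chooses $-1$ at both nodes, and $\Delta(\hb)=n^{-1/2}$. By the central limit theorem, the probability of this event tends to $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. This contradicts the bound $O(\log n/n)$ asserted by \eqref{eq:source}.

\paragraph{The approximation error.} Let $\bx=(s,\dots,s)$ and $\beta^*_{jk}=1/(p-1)$. Then $\varepsilon_j=0$, so both forms of the optimality condition hold. Take $\F=\{0,-1/(p-1)\}$, for which $d=1$ and all predictions lie in $[-1,1]$. ERM always returns the zero matrix, so $\Delta(\hb)=\frac14$. The entrywise error is $\Eapp(\F)=1/(p-1)$. Letting $n\to\infty$ and then $p\to\infty$ contradicts \eqref{eq:source} with any universal constant. In this example $\Err(\F)=\kappa\,\Eapp(\F)=1$, so the approximation term in Theorem~\ref{thm:main} is attained up to a constant factor.

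\end{document}
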